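\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\Id}{\mathbf{Id}}

\title{On the Number of Pairs in Fully Efficient Paired Comparison Designs with Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Optimal approximate designs for paired comparisons with interactions are spread over very many pairs. We ask for which numbers $N$ of pairs an exact design can attain the approximate $D$-optimum. The setting is that of full profiles with $K$ attributes at $v\ge3$ levels and all interactions of up to $t\ge2$ attributes, where $K\ge2t$. If the optimal design uses a single comparison depth, there is an explicit integer $L$ such that $L\mid 2N$ is necessary, while $L\mid N$ is sufficient for $N\ge K^{C}v^{2t}(\log v)^{4t}$. Here $C$ depends only on $t$. For $v\ge K^C$ a single depth is optimal and no threshold is needed: the attainable sizes are exactly the multiples of one number, which is $L/2$ or $L$. For second-order interactions ($t=3$) this number is $L/2$. In particular, for fixed $K\ge2t$ and growing $v$ the smallest fully efficient design has order $v^{3t-1}$ pairs, although the number of parameters has order $v^t$.
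\end{abstract}
{\bf Keywords:} Comparison depth; Divisibility conditions; Exact design; Interactions; Optimal design; Paired comparisons\\[1mm]
{\it AMS 2000 Subject Classifications}: Primary: 62K05; Secondary: 62J15, 62K15, 05B30

\section{Introduction}

In a paired comparison experiment a respondent sees two alternatives, each described by the levels of $K$ attributes, and reports a preference between them. Such experiments are standard in marketing and health economics. When attributes interact, the number of parameters grows quickly and the choice of the pairs becomes important.

Optimal approximate designs for first-order interactions were found by van Berkum (1987) and Gra\ss hoff et al.\ (2003). Second-order interactions were treated by Nyarko and Schwabe (2019) for binary attributes and by Nyarko (2023) for a general number $v$ of levels; see Nyarko (2019) for third-order interactions. These designs use all pairs that differ in certain numbers of attributes, the comparison depths, so their size is exponential in $K$. Nyarko (2023) therefore proposes them as a benchmark, and as a basis for finding fractions that are still optimal but need only a reasonable number of comparisons.

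Smaller optimal designs have been constructed for main effects (Gra\ss hoff et al., 2004; Demirkale et al., 2013) and for first-order interactions of binary attributes (Street and Burgess, 2004; Gro\ss mann et al., 2012). Nyarko and Doku-Amponsah (2022) consider exact designs with interactions of up to four attributes. We know of no result that determines which sizes are possible when attributes with more than two levels interact.

We study this question for full profiles with $v\ge3$ levels and interactions of up to $t\ge2$ attributes. An exact design, with repeated pairs allowed, is called \emph{fully efficient} if it attains the approximate $D$-optimum. Suppose that $K\ge2t$ and that a single depth is optimal. We derive divisibility conditions on the size of a fully efficient design and prove that, up to a factor $2$, they are sufficient above a threshold polynomial in $K$ and $v$. So exponential growth in $K$ can be avoided. Once $v$ exceeds a fixed power of $K$, the threshold lies below the first admissible size. The smallest fully efficient design is then determined up to the factor $2$, and for fixed $K$ it has order $v^{3t-1}$ pairs. In the second-order interactions model of Nyarko (2023) we remove the factor $2$ and obtain a necessary and sufficient condition for $K\ge6$ and large $v$ (Corollary~\ref{cor:three}). There, order $v^8$ pairs are needed for order $v^3$ parameters.

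The plan of first solving the problem with integer multiplicities of either sign goes back to Graver and Jurkat (1973) and Wilson (1973). Reserving part of a design to absorb errors is familiar from the existence theory of designs (Keevash, 2014). The closest general result is Theorem 2.4 of Kuperberg et al.\ (2017), by which divisibility suffices for many highly symmetric structures. Their threshold exceeds the sixth power of the number of constraints, here of order $v^{12t}$, so it cannot reach the smallest designs. For fixed $K$ our threshold is within a polylogarithmic factor of the number of constraints.

Section 2 fixes the general setting and Section 3 describes the interactions model. The results are proved in Section 4 and applied to second-order interactions in Section 5. Section 6 discusses what remains open.

\section{General setting}

An alternative is a vector $x\in\Z_v^K$, where $\Z_v=\{0,\dots,v-1\}$ with addition modulo $v$. We put $q=v-1$. The comparison of a pair $(x,y)$ from the design region $\X=\Z_v^K\times\Z_v^K$ gives the response
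\[
Y(x,y)=(\f(x)-\f(y))^\top\boldsymbol\beta+\text{error},
\]
with uncorrelated errors of constant variance.

By a \emph{measure} we mean a real function on a finite set, with values of either sign. Its \emph{total} is the sum of its values, and $\delta_z$ is the unit mass at $z$. A measure $\mu$ on $\X$ has information matrix
\[
\M(\mu)=\sum_{(x,y)}\mu(x,y)\,(\f(x)-\f(y))(\f(x)-\f(y))^\top .
\]
An approximate design is a probability measure, and it is $D$-optimal if it maximizes $\det\M$. An exact design of size $N$ is a nonnegative integer measure $\mu$ of total $N$. It is fully efficient if $\mu/N$ is $D$-optimal. Up to a constant, $\M$ is also the information matrix of the Bradley--Terry model at $\boldsymbol\beta=\mathbf 0$ (Gro\ss mann and Schwabe, 2015), so the results cover that case too.

Let $\sigma$ interchange the two members of a pair. We call $\mu$ symmetric if $\sigma\mu=\mu$ and antisymmetric if $\sigma\mu=-\mu$. Since $\M(\sigma\mu)=\M(\mu)$, an antisymmetric measure has information zero.

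Throughout, $v\ge3$ and $K\ge t\ge2$. The letter $C$ denotes constants that depend only on $t$ and may change from line to line, and ``bounded'' means bounded in terms of $t$. As $K\ge2$, bounded factors can be absorbed into $K^C$.

\section{Higher-order interactions model}

Let $\f$ consist of the effects-coded main effects and interactions of up to $t$ attributes. There are $p=\sum_{r=1}^tp_r$ parameters, where $p_r=\binom Krq^r$. The second-order interactions model is the case $t=3$.

Together with the constant, the components of $\f$ span the same space as the indicators of the events $\{x_A=a\}$, where $A$ is a set of at most $t$ attributes. Hence $\M(\mu)$ and the family of matrices
\begin{equation}\label{eq:MAB}
\M_{AB}(\mu)=\sum_{(x,y)}\mu(x,y)\,(\delta_{x_A}-\delta_{y_A})(\delta_{x_B}-\delta_{y_B})^\top,\qquad |A|,|B|\le t,
\end{equation}
are linear functions of each other, and we identify them.

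We often use the following \emph{product rule}. Let $\mu=\bigotimes_k\mu_k$ with measures $\mu_k$ on $\Z_v^2$. Multiplying out \eqref{eq:MAB} gives four tensor products, two with each sign. In each of them the factor of attribute $k$ is
\begin{itemize}
\item the total of $\mu_k$, if $k\notin A\cup B$;
\item one of the two marginals of $\mu_k$, if $k$ lies in exactly one of $A$ and $B$;
\item $\mu_k$, $\sigma\mu_k$, or a marginal placed on the diagonal, if $k\in A\cap B$.
\end{itemize}

\begin{lemma}\label{lem:cells}
Let $|A|,|B|\le t$, and let $a\in\Z_v^A$ and $b\in\Z_v^B$ differ somewhere on $A\cap B$. Then $\M(\mu)$ determines $(\mu+\sigma\mu)\{x_A=a,\ y_B=b\}$.
\end{lemma}
\begin{proof}
No alternative agrees with both $a$ and $b$. So this number is the negative of the entry $(a,b)$ of $\M_{AB}(\mu)$.
\end{proof}

The \emph{difference set} of a pair is $D=\{k:x_k\ne y_k\}$, and $|D|$ is its comparison depth. Let $\X_d$ be the set of pairs of depth $d$ and $\bar\xi_d$ the uniform design on it. Under $\bar\xi_d$ a given set of $i$ attributes lies in $D$ with probability
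\[
\lambda_i=\binom di\Big/\binom Ki .
\]
The invariant designs are the mixtures $\bar\xi=\sum_{d=1}^Kw_d\bar\xi_d$.

Part (a) of the next lemma extends the counting argument of Nyarko (2023). Part (b) is contained in Gra\ss hoff et al.\ (2003) for $t=2$ and is suggested by the tables of Nyarko (2023) for $t=3$.

\begin{lemma}\label{lem:opt}
{\rm(a)} There is exactly one invariant $D$-optimal design $\bar\xi^*=\sum_dw_d^*\bar\xi_d$. It uses at most $t$ depths, and every $D$-optimal design gives weight $w_d^*$ to $\X_d$.

\noindent{\rm(b)} If $K\ge2t$ and $v\ge K^C$, then $\bar\xi^*=\bar\xi_{K-t+1}$.
\end{lemma}
\begin{proof}
Replace $\f$ by the nontrivial characters of $\Z_v^K$ that involve at most $t$ attributes. Then $\M(\bar\xi)$ is diagonal. The entry of a character involving $r$ attributes is $2(1-\kappa_r)$, where $\kappa_r=\sum_dw_dP_r(d)/p_r$ and
\[
P_r(d)=\sum_j(-1)^{r-j}\binom{K-d}j\binom d{r-j}q^j .
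\]
With $c_r=1/(1-\kappa_r)$, the variance function at depth $d$ is
\[
V(d)=\sum_{r=1}^tc_r\,(p_r-P_r(d)).
\]

(a) All $D$-optimal designs have the same information matrix, and by averaging one of them is invariant. By the equivalence theorem (Kiefer and Wolfowitz, 1960) they use only depths with $V(d)=p$. There are at most $t$ such depths, because $V$ is a polynomial of degree at most $t$ with $V(0)=0$. By Lemma~\ref{lem:cells} the information matrix determines the probability of $D\supset T$ for $|T|\le t$. It thus determines the first $t$ moments of the depth, and so the weights.

(b) For $\bar\xi_{K-t+1}$ we have $\kappa_r=\binom{t-1}r/\binom Kr+O(K^t/q)$. For $v\ge K^C$ this gives $0.9\le c_r\le2.1$ for all $r$. Consider $\sum_rc_rP_r(d)$. If $K-d\ge t$, the term in $q^t$ dominates and the sum is positive. If $K-d\le t-2$, the sum is $O(K^tq^{t-2})$. If $K-d=t-1$, it equals
\[
\big(c_{t-1}-(K-t+1)c_t\big)q^{t-1}+O(K^tq^{t-2})\le-q^{t-1}/2 .
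\]
So $V$ is largest at $d=K-t+1$, and the equivalence theorem applies.
\end{proof}

\section{Optimal exact designs}

Let $\bar\xi$ be an invariant design with rational weights. A \emph{signed realization} of size $N$ is an integer measure $\mu$ of total $N$, concentrated on the depths used by $\bar\xi$, with $\M(\mu)=N\M(\bar\xi)$. A \emph{realization} is a nonnegative signed realization. By Lemma~\ref{lem:opt}(a), the fully efficient designs are exactly the realizations of $\bar\xi^*$.

The sizes of signed realizations form a group. It is nonzero, since a multiple of $\bar\xi$ is an integer measure. Write it as $N_0\Z$ with $N_0>0$. We first compute $N_0$ for a single depth, and then remove the negative multiplicities.

For a measure $\alpha$ on a family of sets, the numbers $\alpha\{D\supset T\}$ with $|T|=j$ are its \emph{moments of order $j$}. We use four known results.
\begin{itemize}
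\item[(W)] If a measure on the $d$-subsets of an $n$-set has integer moments of all orders at most $j$, then some integer measure has the same moments of these orders. For $j\le d\le n-j$ this is due to Graver and Jurkat (1973) and Wilson (1973). Otherwise the measure is itself integral, by inclusion and exclusion.
\item[(G)] For $j\le d\le n-j$ the inclusion matrix of the $j$-subsets against the $d$-subsets of an $n$-set has rank $\binom nj$ (Gottlieb, 1966).
\item[(K)] For $1\le j\le d\le n$ there is a $j$-design on $n$ points with block size $d$ and at most $(cn/j)^{cj}$ blocks, where $c$ is an absolute constant (Kuperberg et al., 2017, Theorem 1.3).
\item[(B)] If every point lies in at most $\Delta$ sets of a family, then the values of any measure can be rounded up or down to integers so that the measure of each of these sets changes by at most $\Delta$ (Beck and Fiala, 1981).
\end{itemize}

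Let $\Omega=\{(a,b)\in\Z_v^2:a\ne b\}$, with counting measure $1_\Omega$. For $m\in\Z_v$ put
\[
\tau_m=\delta_{(m,m+1)}+\delta_{(m+2,m)}-\delta_{(m+2,m+1)} .
\]
Because $v\ge3$, this measure is concentrated on $\Omega$. Both of its marginals are $\delta_m$. So $\tau_m$ imitates an attribute that is held constant, while using only pairs in which it differs.

For a depth $1\le d\le K$, let $L$ be the least positive integer such that
\begin{equation}\label{eq:L}
\frac{L}{v^{2t-2}}\in\Z\qquad\text{and}\qquad\frac{L\lambda_i}{v^{2t-i}q^{i}}\in\Z\quad(i=1,\dots,t).
\end{equation}

\begin{lemma}\label{lem:signed}
If $K\ge2t$ and $\bar\xi=\bar\xi_d$, then $L\mid2N_0$ and $N_0\mid L$.
\end{lemma}
\begin{proof}
Let $\mu$ be a signed realization of size $N$. In Lemma~\ref{lem:cells} take $|A|=|B|=t$ and $|A\cap B|=i$, with $a$ and $b$ different throughout $A\cap B$. It follows that $2N\lambda_i/(v^{2t-i}q^i)$ is an integer.

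Next let $E=\{x_A=a,\ y_B=b\}$ with disjoint sets $A,B$ of size $t-1$. For each $k$, the event $E\cap\{x_k\ne y_k\}$ is a disjoint union of events covered by Lemma~\ref{lem:cells}, with sets $A\cup\{k\}$ and $B\cup\{k\}$. Summing over $k$ counts every pair of $E\cap\X_d$ exactly $d$ times. Hence $(\mu+\sigma\mu)(E)=2N/v^{2t-2}$, and this too is an integer. So $L\mid2N$.

For the converse we construct signed realizations of sizes $v^KL$ and $q^KL$. This suffices because $v$ and $q$ are coprime.

\emph{Step 1: size $v^KL$.} Let $\gamma$ be a measure on the vectors $g\in\Z_v^K$ with $d$ nonzero entries. Its \emph{cell counts} are the numbers $\gamma\{g_T=h\}$ with $|T|\le t$ and $h\in\{1,\dots,q\}^T$. They determine all marginals on at most $t$ attributes. The uniform measure $\bar\gamma$ of total $N$ has cell counts $N\lambda_{|T|}/q^{|T|}$. We claim:
\begin{equation}\label{eq:claim}
\text{if $\gamma$ has integer cell counts and $\gamma-\bar\gamma$ is an odd function of $g$, then }N_0\mid v^KN .
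\end{equation}

Expand $\gamma$ by using the basis $\delta_1,\delta_2-\delta_1,\dots,\delta_q-\delta_1$ in each nonzero coordinate:
\[
\gamma=\sum_{U}\ \sum_{h\in\{2,\dots,q\}^U}\ \sum_{D\supset U}\alpha_{U,h}(D)\bigotimes_{k\in U}(\delta_{h_k}-\delta_1)\bigotimes_{k\in D\setminus U}\delta_1\bigotimes_{k\notin D}\delta_0 .
\]
Here $\alpha_{U,h}(D)=\gamma\{\operatorname{supp}g=D,\ g_U=h\}$. The term $(U,h)$ contributes to a cell on $T$ only if $U\subset T$, and then only through $\alpha_{U,h}\{D\supset T\}$. For $|T|\le t$ this moment is a sum of cell counts, hence an integer. Drop the terms with $|U|>t$. In the other terms apply (W), with $j=t-|U|$, to the sets $D\setminus U$. We obtain an integer measure $\gamma'$ with the cell counts of $\gamma$.

Now put $\mu(x,x+g)=\gamma'(g)$ for all $x$. In the basis of characters $\chi$, the matrix $\M(\mu)$ is diagonal with entries $v^K\sum_g\gamma'(g)|1-\chi(g)|^2$. These are unchanged if $\gamma'$ is replaced by $\gamma$, and then by $\bar\gamma$, since $|1-\chi(g)|^2$ is even. This proves \eqref{eq:claim}. Apply it with $N=L$ and $\gamma=\bar\gamma$.

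\emph{Step 2: size $q^KL$.} For a $d$-set $D$ define measures on $\Z_v^2$ by
\[
\begin{array}{lll}
o_k=\tau_0,&e_k=q^{-1}1_\Omega-v\tau_0&(k\in D),\\[1mm]
o_k=\delta_{(0,0)},\quad&e_k=\sum_a\delta_{(a,a)}-v\delta_{(0,0)}\quad&(k\notin D).
\end{array}
\]
Each of $o_k$ and $e_k$ has two equal marginals, which do not depend on $D$, and $e_k$ has total zero. The measure $o_k+e_k/v$ is uniform on $\Omega$ for $k\in D$, and on the diagonal for $k\notin D$. Therefore
\begin{equation}\label{eq:expand}
N\bar\xi_d=\sum_U\sum_D\alpha_U(D)\,\pi_{U,D},\qquad \pi_{U,D}=\bigotimes_{k\in U}e_k\bigotimes_{k\notin U}o_k ,
\end{equation}
where $\alpha_U$ is uniform on the $d$-sets with total $N/v^{|U|}$. The measure $q^{|U|}\pi_{U,D}$ is integral.

By the product rule, $\M_{AB}(\pi_{U,D})$ vanishes unless $U\subset A\cup B$. It depends on $D$ only through $D\cap A\cap B$, and its four terms cancel if that set is empty. It is thus a linear combination of the indicators of $D\supset T$ with $\emptyset\ne T\subset A\cap B$. So the total and the information of \eqref{eq:expand} depend only on the total of $\alpha_\emptyset$ and on the moments
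\begin{equation}\label{eq:relevant}
\alpha_U\{D\supset T\}\qquad\text{with }T\neq\emptyset,\quad|T|+|T\cup U|\le2t .
\end{equation}
For $N=L$ we replace each $\alpha_U$ by an integer measure without changing these numbers.
\begin{itemize}
\item If $|U|\le2t-2$, then by \eqref{eq:L} all moments of orders $0,\dots,\min(t,2t-|U|)$ are integers, and (W) applies.
\item If $|U|=2t-1$, only the sets $T=\{k\}$ with $k\in U$ occur in \eqref{eq:relevant}, and their moments are the integer $L\lambda_1/v^{2t-1}$. For $d=K$ the measure $\alpha_U$ is already integral. For $d<K$ pick $l\notin U$ and a set $D$ containing $k$ but not $l$. The measure $\delta_D-\delta_{(D\setminus\{k\})\cup\{l\}}$ has moment $1$ at $k$ and $0$ at the other points of $U$. Take an integer combination of these measures.
\item If $|U|\ge2t$, take the zero measure.
\end{itemize}
Multiplication by $q^K$ now gives a signed realization.
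\end{proof}

Both values $N_0=L$ and $N_0=L/2$ occur. For the first take $t=2$, $d=K\ge4$ and $v\equiv3\pmod4$, so that $L=v^3q^2$ and $L/2\equiv2\pmod4$. Let $\epsilon$ be an odd function on $\Z_v$ with values $\pm1$ off zero. By Lemma~\ref{lem:cells}, the signs $\epsilon_k=\epsilon(y_k-x_k)$ are orthogonal in every signed realization. Summing $(1+\epsilon_1\epsilon_2)(1+\epsilon_1\epsilon_3)$ gives $4\mid N$. The second value occurs in the case of main interest.

\begin{lemma}\label{lem:half}
If $t=3$, $K\ge6$ and $\bar\xi=\bar\xi_{K-2}$, then $N_0=L/2$.
\end{lemma}
\begin{proof}
Put $d=K-2$. No pair of this depth agrees in three attributes, so
\begin{equation}\label{eq:ie}
1-3\lambda_1+3\lambda_2-\lambda_3=0 .
\end{equation}
If $v$ is even, so is $L$. If $v$ is odd, the numbers $L\lambda_i$ with $1\le i\le3$ are even, and $L$ is even by \eqref{eq:ie}. By Lemma~\ref{lem:signed} it suffices to find a signed realization whose size is an odd multiple of $L/2$.

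\emph{Case 1: $v$ odd.} We use \eqref{eq:claim} with $N=L/2$. Let $n_i=L\lambda_i/q^i\in\Z$, and let $\epsilon$ be as above. The measure $\bar\gamma(g)(1+\sum_k\epsilon(g_k))$ has cell counts
\[
\tfrac12\,n_{|T|}\Big(1+\sum_{k\in T}\epsilon(h_k)\Big).
\]
These are integers, except that all counts with $|T|=2$ lie in $\frac12+\Z$ when $n_2$ is odd. Suppose this happens. From $n_2(K-4)=q(K-2)n_3$ we get first $2\mid K$ and then $4\mid K$.

Let $k,l,m$ be distinct. By (G) there is a measure $\phi$ on the $d$-sets containing $k$ whose moment is $1$ at $\{k,l,m\}$ and $0$ at every other triple containing $k$. By double counting, its moment is $1/(d-2)$ at $\{k,l\}$ and $\{k,m\}$, and $0$ at the other pairs containing $k$. Its total is $2/((d-1)(d-2))$. Consider the odd measure
\[
g\mapsto\tfrac12\,n_2(d-1)(d-2)\,q^{2-d}\,\epsilon(g_k)\,\phi(\operatorname{supp}g).
\]
Its cell counts are $\pm qn_2$ on $\{k\}$ and $\pm(d-1)(K-2)n_3/2$ on $\{k,l,m\}$, which are integers. On $\{k,l\}$ and $\{k,m\}$ they are $\pm(d-1)n_2/2\in\frac12+\Z$. All other cell counts are zero.

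The complete graph on the attributes is connected and has an even number of edges, so it splits into paths $l,k,m$ of length two. Adding the corresponding measures makes all cell counts integers.

\emph{Case 2: $v$ even.} We use \eqref{eq:expand}. For $|U|\le3$ and $N=L/2$, the moments of $\alpha_U$ up to order $3$ are integers by \eqref{eq:L} and \eqref{eq:ie}, so (W) still applies. Terms with $|U|\ge6$ are dropped as before.

Fix $U$ with $|U|\in\{4,5\}$, and let $\alpha_U$ be the integer measure found for $N=L$. Let $\Lambda$ be the group of information matrices of integer measures of total zero on $\X_d$. We show that
\begin{equation}\label{eq:even}
\sum_D\alpha_U(D)\,\M(q^{|U|}\pi_{U,D})\in2\Lambda .
\end{equation}
This gives a signed realization of size $q^KL/2$.

For $k\in D$ write $qe_k=E^++E^-$, where
\[
E^+=1_\Omega-\tfrac{qv}2(\tau_0+\sigma\tau_0),\qquad E^-=\tfrac{qv}2(\sigma\tau_0-\tau_0).
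\]
The measure $E^+$ is symmetric, and $E^-$ is antisymmetric with zero marginals. Let $E^\circ$ be $E^+$ with its sign changed on $\{a>b\}$. It is antisymmetric and congruent to $E^+$ modulo $2$. All three are integer measures of total zero.

Expand $q^{|U|}\pi_{U,D}$ according to the set $W\subset D\cap U$ of attributes carrying $E^-$. In any term, replacing one factor $E^+$ by $E^\circ$ changes the information by an element of $2\Lambda$. With or without this replacement, $\M_{AB}$ vanishes unless $U\subset A\cup B$ and $W\subset A\cap B$.

Suppose a term has an odd number of antisymmetric factors. Then $\M_{AB}=0$ unless $A\cap B$ meets $D\setminus U$. Indeed, otherwise every factor $\tau_0$ can be replaced by $\frac12(\tau_0+\sigma\tau_0)$ without changing $\M_{AB}$, and the measure becomes antisymmetric. Since $|A\cup B|+|A\cap B|\le6$, the only exception is
\begin{equation}\label{eq:exc}
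|U|=4,\quad W=\emptyset,\quad A\cap B=\{l\},\quad A\cup B=U\cup\{l\},\quad l\in D\setminus U .
\end{equation}

Terms with $|W|=1$ therefore have information zero. Terms with $|W|\ge2$ contribute only if $|U|=4$, $|W|=2$ and $A\cap B=W$. Their information does not depend on $D\supset W$, so we may take $D\supset U$. One replacement then gives three antisymmetric factors, and the information lies in $2\Lambda$. One replacement also settles the terms with $W=\emptyset$ and $|U|=5$.

It remains to treat $W=\emptyset$ and $|U|=4$. Call the term $\pi_D$, and let $\pi_{D,k}$ result from the replacement at $k\in D\cap U$. In \eqref{eq:exc} the factors on $U$ enter only through their marginals. Hence
\[
\M(\pi_{D,k})=\sum_{l\in D\setminus U}\Theta(k,l)
\]
with $\Theta(k,l)$ independent of $D$. Write $U=\{k,k',j,j'\}$, and let $D$ and $D'$ be the complements of $\{j,j'\}$ and $\{j,l\}$. Then $\Theta(k,l)=\M(\pi_{D,k}-\pi_{D',k})$ lies in $\Lambda$ and is congruent to $\M(\pi_D-\pi_{D'})$ modulo $2\Lambda$. The same holds for $k'$. So the class $\Theta(l)$ of $\Theta(k,l)$ in $\Lambda/2\Lambda$ does not depend on $k$, and
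\[
\sum_D\alpha_U(D)\M(\pi_D)\equiv\frac{L\lambda_1}{v^4}\sum_{l\notin U}\Theta(l)\pmod{2\Lambda}.
\]
The integer $L\lambda_1/v^4$ is even by \eqref{eq:L}, which proves \eqref{eq:even}.
\end{proof}

We now turn to nonnegativity. Put $s=2t$ and regard $\Omega^K$ as a subset of $\{0,\dots,v-1\}^{2K}$, so that each attribute has two \emph{coordinates}. A \emph{corner} $I=(W,i)$ is an event
\[
\{z:\ z_w\ge i_w\text{ for all }w\in W\},
\]
where $W$ is a set of at most $s$ coordinates, possibly empty, and $i\in\{1,\dots,q\}^W$. The measures of the corners are the \emph{corner counts}. They carry the same information as the marginals on at most $s$ coordinates. Let $\|\nu\|$ be the largest absolute corner count of $\nu$, and write $\nu\approx\nu'$ if $\|\nu-\nu'\|=0$. Let $\bar\nu$ be the uniform distribution on $\Omega^K$.

Let $\rho$ be the linear map on measures on $\Z_v^2$ that fixes $\delta_{(a,b)}$ for $a\ne b$ and sends $\delta_{(m,m)}$ to $\tau_m$. We use the same letter when it is applied in every attribute. It fixes all measures on $\Omega^K$. It preserves the relation $\approx$, because in each attribute it preserves both marginals.

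\begin{lemma}\label{lem:round}
Let $\nu$ be a measure on $\Omega^K$ with integer corner counts, and let $\|\nu-n\bar\nu\|\le b_0$, where $b_0\ge1$. If $n\ge b_0K^Cv^s(\log v)^{2s}$, then $\nu\approx\nu'$ for some nonnegative integer measure $\nu'$ on $\Omega^K$.
\end{lemma}
\begin{proof}
We build a reserve that can absorb any small integer error, show that there is room for it, and round the remainder.

\emph{Step 1: the reserve.} Choose a prime $P$ between $\max(v,2K)$ and $2\max(v,2K)$. For each polynomial $F$ of degree less than $s$ over $\Z_P$, read $F(1),\dots,F(2K)$ as integers in $[0,P)$ and reduce them modulo $v$. This gives a word $z^F$. By interpolation, any prescribed values in $s$ coordinates occur for at least one and at most $\lceil P/v\rceil^s\le(2K)^s$ polynomials.

For each corner $I=(W,i)$ choose $F(I)$ whose word equals $i$ on $W$. In every attribute that has no coordinate in $W$ and two equal entries, add $1$ modulo $v$ to the second entry. Call the result $z^I$, and put
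\[
\psi_I=\bigotimes_{w\in W}(\delta_{i_w}-\delta_{i_w-1})\bigotimes_{w\notin W}\delta_{z^I_w}.
\]
The count of $\psi_I$ at a corner $(W',i')$ is zero unless $W\subset W'$ and $i'$ extends $i$. In that case it is $0$ or $1$, and it is $1$ at $I$ itself. This system is unitriangular, with at most $2^s$ terms in each equation. So for every measure $\zeta$ with integer corner counts, induction on $|W|$ gives integers $c_I$ with $\zeta\approx\sum c_I\psi_I$ and $|c_I|\le2^{s^2}\|\zeta\|$. If $\zeta$ is concentrated on $\Omega^K$, it follows that
\begin{equation}\label{eq:absorb}
\zeta\approx\sum_Ic_I\,\rho\psi_I,\qquad c_I\in\Z,\quad|c_I|\le2^{s^2}\|\zeta\|.
\end{equation}

The reserve is the integer measure $R=\sum_I|\rho\psi_I|$ on $\Omega^K$. Each $|\rho\psi_I|$ has total at most $6^s$. On its support every coordinate differs from that of $z^{F(I)}$ by $-1$, $0$, $1$ or $2$ modulo $v$. For fixed $W$ the map $i\mapsto F(I)$ is injective. Hence an event that fixes $s$ coordinates meets at most $(8K)^s$ of these supports for each $W$, and has $R$-measure at most $K^C$. By summation,
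\begin{equation}\label{eq:spread}
\text{an event fixing $j\le s$ coordinates has $R$-measure at most }K^Cv^{s-j}.
\end{equation}

\emph{Step 2: room for the reserve.} Let $\mathcal F$ be the span of the functions on $\Omega^K$ that depend on at most $s$ coordinates. We claim that
\begin{equation}\label{eq:MZ}
\int|\varphi|\,dR\le K^Cv^s\int|\varphi|\,d\bar\nu\qquad(\varphi\in\mathcal F).
\end{equation}
Normalize so that $\int|\varphi|\,d\bar\nu=1$, and let $\mathsf E_k$ average over attribute $k$. Then $\varphi$ is the sum of its analysis-of-variance components
\[
\varphi_A=\prod_{k\in A}(1-\mathsf E_k)\prod_{k\notin A}\mathsf E_k\,\varphi,\qquad|A|\le s.
\]
Each has mean absolute value at most $2^s$, and is a sum of functions of at most $s$ coordinates belonging to $A$.

Extend $\varphi_A$ to $(\Z_v^2)^A$ by $z\mapsto\int\varphi_A\,d(\rho\delta_z)$. As $\rho$ preserves marginals, the extension is again a sum of functions of at most $s$ coordinates. A point of $\Omega$ occurs in at most three of the $\tau_m$, so the mean absolute value grows by a factor at most $4^s$. Now take the analysis-of-variance decomposition of the extension with respect to its $2|A|$ independent uniform coordinates. Altogether, $\varphi$ is a sum of at most $K^C$ functions, each depending on at most $s$ coordinates and having mean absolute value at most $16^s$ over these coordinates. With \eqref{eq:spread} this proves \eqref{eq:MZ}.

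Let $b$ be a positive integer with $n\ge bK^Cv^s$. By \eqref{eq:MZ}, the measure $n\bar\nu-bR$ gives a nonnegative integral to every nonnegative $\varphi\in\mathcal F$. By Farkas' lemma there is a nonnegative measure $\omega$ on $\Omega^K$ with $\omega\approx n\bar\nu-bR$.

\emph{Step 3: rounding.} As in Beck (1981), apply (B) to the boxes that restrict at most $s$ coordinates to dyadic intervals. A point lies in at most $K^C(\log v)^s$ boxes, and a corner is a disjoint union of at most $C(\log v)^s$ boxes. We get a nonnegative integer measure $\omega'$ on $\Omega^K$ with
\[
\|\omega'-\omega\|\le b_1=K^C(\log v)^{2s}.
\]
This bound does not depend on $b$. We may therefore take $b=\lceil2^{s^2}(b_0+b_1)\rceil$, which the hypothesis on $n$ allows.

The measure $\zeta=\nu-\omega'-bR$ has integer corner counts, and $\|\zeta\|\le b_0+b_1$. With the coefficients of \eqref{eq:absorb} put
\[
\nu'=\omega'+bR+\sum_Ic_I\,\rho\psi_I .
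\]
Then $\nu'$ is integral and $\nu'\approx\nu$. It is nonnegative because $|c_I|\le b$.
\end{proof}

Lemma~\ref{lem:round} will be applied separately for each difference set. The next two lemmas keep the number of these sets, and all coefficients, polynomial in $K$.

\begin{lemma}\label{lem:matrix}
Let $Z$ be an integer matrix whose dimensions and absolute entries are at most $K^C$. Suppose $Z^\top Z$ is invariant under a group of column permutations with a bounded number of orbits on pairs of columns. Let $Z^+$ be the Moore--Penrose inverse. Then, for a larger $C$, there is a positive integer $Q\le K^C$ such that $QZ^+$ is integral with absolute entries at most $K^C$. Moreover, $\ker Z$ is spanned by integer vectors with absolute entries at most $K^C$.
\end{lemma}
\begin{proof}
The powers of $Z^\top Z$ lie in a space of bounded dimension, so its minimal polynomial has bounded degree. This polynomial is monic and integral, with simple roots. If $\theta_j$ are its nonzero roots, then $\prod_j(\theta_j-X)=Q-Xg(X)$ with a positive integer $Q$ and an integer polynomial $g$. Hence $QZ^+=g(Z^\top Z)Z^\top$, and the bounds follow from $\theta_j\le K^C$. The columns of $Q(\Id-Z^+Z)$ span the kernel.
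\end{proof}

Let $\bar\xi$ use at most $t$ depths, and let $w_{\min}$ be its smallest positive weight. Let $\D$ be the family of sets of attributes whose sizes are these depths, and let $\bar w$ be the distribution of the difference set under $\bar\xi$. Put $s_d=\min(s,d,K-d)$. Let $H$ be the zero-one matrix that maps a measure $\alpha$ on $\D$ to the numbers
\[
\alpha\{D:\ |D|=d,\ D\supset T\},\qquad d\text{ a depth of }\bar\xi,\quad|T|=s_d .
\]
It has at most $K^C$ rows and, by (G), full row rank. The vector $H\alpha$ determines all moments of $\alpha$ of order at most $s$. For a depth with $s_d=s$ this follows by double counting, and for any other depth the corresponding block of $H$ is square.

\begin{lemma}\label{lem:slice}
There is a subfamily $\D'\subset\D$ with $|\D'|\le K^C$ such that the following hold.
\begin{itemize}
\item[\rm(a)] For every integer measure $\alpha$ on $\D$ there is an integer measure $\alpha'$ on $\D'$ with $H\alpha'=H\alpha$.
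\item[\rm(b)] $HG=Q\,\Id$ for a positive integer $Q\le K^C$ and an integer matrix $G$ whose columns are concentrated on $\D'$ and have absolute entries at most $K^C$.
\item[\rm(c)] There is a probability measure $w'$ on $\D'$ with $Hw'=H\bar w$ and $w'(D)\ge w_{\min}K^{-C}$ for all $D\in\D'$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $H$ have $h$ rows. By Hadamard's inequality, $h$ independent columns generate a lattice of index at most $h^{h/2}$ in $\Z^h$. Adding a column outside the current lattice at least halves the index. So $K^C$ columns suffice for (a).

For a row $(d,T)$, choose a set of $d+s_d$ attributes containing $T$. The inclusion matrix of its $s_d$-subsets against its $d$-subsets is square, and nonsingular by (G). Its symmetric group has at most $s+1$ orbits on pairs of $d$-subsets. Lemma~\ref{lem:matrix} gives an integer measure on these $d$-subsets that $H$ maps to a multiple of the unit vector at $(d,T)$. The multiple depends only on $d$. There are at most $t$ depths, so a common multiple gives (b).

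Let $\D_0$ consist of the sets used so far. For $D\in\D_0$ of size $d\ge s$, take an $s$-design from (K) and relabel it to contain $D$. For $d<s$ take all $d$-sets. In both cases the uniform distribution on the blocks has the same image under $H$ as the uniform distribution on all $d$-sets. Average these distributions over the $d$-sets in $\D_0$, and mix the results with the weights $w_d$. This gives $w'$, whose support $\D'$ contains $\D_0$.
\end{proof}

\begin{theorem}\label{thm:exist}
Let $v\ge3$ and $K\ge t\ge2$. Let $\bar\xi$ be an invariant design with rational weights on at most $t$ depths. Then $\bar\xi$ has a realization of size $N$ whenever
\[
N_0\mid N\qquad\text{and}\qquad N\ge K^Cv^{2t}(\log v)^{4t}/w_{\min}.
\]
\end{theorem}
\begin{proof}
We move a signed realization close to the uniform measure on each difference set, and then apply Lemma~\ref{lem:round}.

\emph{Step 1: lifting.} For $D\in\D$, let $\iota_D:\Omega^K\to\X$ replace $(a_k,b_k)$ by $(a_k,a_k)$ for all $k\notin D$. It maps $\bar\nu$ to the uniform distribution on the pairs with difference set $D$. For a family $\nu=(\nu_D)\in\R^\D\otimes\R^{\Omega^K}$, let $\Phi(\nu)$ consist of the total and the matrices $\M_{AB}$ of $\sum_D\iota_D\nu_D$.

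Each of the four terms in \eqref{eq:MAB} involves at most $s$ coordinates. So $\Phi$ depends on each $\nu_D$ only through its corner counts. Also, $D$ enters $\M_{AB}$ only through $D\cap(A\cup B)$. So $\Phi$ factors through $H\otimes\Id$.

Lift a signed realization of size $N$ to an integer family $\nu$. By Lemma~\ref{lem:slice}(a), applied at each point of $\Omega^K$, we may assume that $\nu_D=0$ outside $\D'$. The family
\[
\zeta_D=\nu_D-Nw'(D)\bar\nu\qquad(D\in\D')
\]
then satisfies $\Phi(\zeta)=0$.

\emph{Step 2: a local basis.} Put $\eta_i=\delta_i-\delta_{i-1}$ for $1\le i\le q$. We choose a basis of $\R^\Omega$ and give its members labels.
\begin{itemize}
\item The measure $\frac12(1+\sigma)\tau_0$ has label $0$. Its marginals are $(\delta_0,\delta_0)$.
\item The two measures $(1+\sigma)(\tau_i-\tau_{i-1})$ and $(1-\sigma)\delta_{(i,i-1)}$ have label $i$. Their marginals are $(2\eta_i,2\eta_i)$ and $(\eta_i,-\eta_i)$.
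\item The measures on $\Omega$ with zero marginals are spanned by the measures $(1\pm\sigma)\rho(\eta_i\otimes\eta_j)$. Select a basis from these and give each member a new label.
\end{itemize}
The marginals listed form a basis of all pairs of marginals with equal totals. So we have indeed a basis of $\R^\Omega$. All members except the first are integral and have total zero.

A quadrant $\{a\ge i,\ b\ge j\}$, $0\le i,j\le q$, has nonzero measure under only a bounded number of basis members, and these values are bounded. To see this, note that $\eta_i\otimes\eta_j$ is seen only by the quadrant with the same indices. Apart from such terms, the members with nonzero label consist of pieces of total zero, each concentrated on the square of a set of four cyclically consecutive levels. Each square carries a bounded number of pieces, and the indicator of a quadrant is constant on all but a bounded number of squares.

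Take the tensor product basis of $\R^{\Omega^K}$. A corner is a product of quadrants, all but at most $s$ of them trivial. Hence we have the following property.
\begin{itemize}
\item[($*$)] Each corner has a nonzero count under only a bounded number of basis tensors. These counts are bounded multiples of $2^{-s}$.
\end{itemize}

\emph{Step 3: splitting into blocks.} For a sequence $\ell=(\ell_1,\dots,\ell_K)$ of labels, let $\mathcal E_\ell$ be spanned by the basis tensors with these labels. Call attribute $k$ active if $\ell_k\ne0$. If more than $s$ attributes are active, all corner counts vanish on $\mathcal E_\ell$, and we ignore this block. Otherwise $\dim\mathcal E_\ell\le2^s$.

We label bases of the spaces in the product rule as well. Give label $0$ to $1\in\R$, to $\delta_0$ and to $\delta_{(0,0)}$. Give label $i$ to $\eta_i$ and to $\delta_{(i,i)}-\delta_{(i-1,i-1)}$. In each attribute $\Phi$ is composed of the following operations: applying $\sigma$, taking a marginal, placing it on the diagonal, and taking the total. Each of them sends a basis member to $0$, $\pm1$ or $2$ times a basis member with the same label. For label $0$ the factor is $1$.

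Consequently, $\Phi$ maps different blocks $\R^\D\otimes\mathcal E_\ell$ into independent subspaces. So the component of $\zeta$ in each block lies in the kernel of $\Phi$. The restriction $\Phi_\ell$ to a block is an integer matrix with bounded entries and at most $K^C$ rows. These bounds do not involve $v$.

\emph{Step 4: short kernel vectors.} Abbreviate $H\otimes\Id$ and $G\otimes\Id$ by $H$ and $G$, and put $Z=\Phi_\ell G$. Since $\Phi_\ell$ factors through $H$, we have $ZH=Q\Phi_\ell$.

The permutations of the inactive attributes permute the rows and columns of $\Phi_\ell$ and of $H$, and leave both matrices invariant. As $H$ is surjective, they leave $Z$ invariant too. A column of $Z$ is indexed by a depth, a set of at most $s$ attributes and a basis tensor of $\mathcal E_\ell$. So the number of orbits on pairs of columns is bounded, and Lemma~\ref{lem:matrix} applies to $Z$.

If $\alpha\in\R^{\D'}\otimes\mathcal E_\ell$ and $\Phi_\ell\alpha=0$, then
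\[
Q\alpha=(Q\,\Id-GH)\alpha+G(H\alpha),\qquad H\alpha\in\ker Z .
\]
The columns of $Q\,\Id-GH$ and the vectors of $G\ker Z$ lie in $\ker\Phi_\ell$. Thus the kernel of $\Phi_\ell$ within $\R^{\D'}\otimes\mathcal E_\ell$ has a basis of integer vectors with absolute entries at most $K^C$. This basis has at most $2^s|\D'|$ members. Multiply them by $2^s$, so that by ($*$) they have integer corner counts.

\emph{Step 5: conclusion.} In each block, subtract integer multiples of these vectors from $\nu$ until the coefficients of $\zeta$ with respect to them lie in $[0,1)$. This does not change $\Phi(\nu)$, and each $\nu_D$ still has integer corner counts. Every basis tensor with at most $s$ active attributes now has a coefficient of size at most $K^C$ in $\zeta_D$. By ($*$),
\[
\|\nu_D-Nw'(D)\bar\nu\|\le K^C\qquad(D\in\D').
\]
By Lemma~\ref{lem:slice}(c) and the hypothesis on $N$, Lemma~\ref{lem:round} applies with $n=Nw'(D)$. It gives nonnegative integer measures $\nu'_D\approx\nu_D$. Then $\sum_D\iota_D\nu_D'$ is a realization of size $N$.
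\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $t\ge2$ there is a constant $C$ such that the following hold for full profiles with $K\ge t$ attributes at $v\ge3$ levels.
\begin{itemize}
\item[\rm(a)] A fully efficient design exists if and only if the weights $w_d^*$ are rational. In that case the attainable sizes above $K^Cv^{2t}(\log v)^{4t}/w^*_{\min}$ are exactly the multiples of $N_0$.
\item[\rm(b)] Let $K\ge2t$ and $\bar\xi^*=\bar\xi_d$. Every fully efficient design of size $N$ satisfies $L\mid2N$. One exists whenever $L\mid N$ and $N\ge K^Cv^{2t}(\log v)^{4t}$. There is one with at most $K^Cv^{3t-1}$ pairs.
\item[\rm(c)] Let $K\ge2t$ and $v\ge K^C$, and define $L$ by \eqref{eq:L} with $d=K-t+1$. The sizes of fully efficient designs are exactly the positive multiples of $N_0$. Here $N_0\in\{L/2,L\}$, and
\[
\tfrac12K^{-t}\,v^{2t-1}(v-1)^t\le N_0\le K^t\,v^{2t-1}(v-1)^t .
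\]
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:opt}(a), a fully efficient design of size $N$ has $Nw_d^*$ pairs of depth $d$, so the weights must be rational. The rest of (a) is Theorem~\ref{thm:exist}.

The first two claims of (b) follow from (a) and Lemma~\ref{lem:signed}. Write $(K)_t=K(K-1)\cdots(K-t+1)$. By \eqref{eq:L}, $L$ divides $(K)_tv^{2t-1}q^t$. As $(\log v)^{4t}\le Cv^{t-1}$, the first multiple of $L$ above the threshold of Theorem~\ref{thm:exist} is at most $K^Cv^{3t-1}$.

In (c) we have $\bar\xi^*=\bar\xi_{K-t+1}$ by Lemma~\ref{lem:opt}(b). The conditions $i=1$ and $i=t$ in \eqref{eq:L} show that $v^{2t-1}q^t$ divides the positive integer $(d)_tL$. This gives the lower bound on $N_0$. Since $t\ge2$, that bound exceeds the threshold of Theorem~\ref{thm:exist} once $v$ is at least a suitable power of $K$.
\end{proof}

The constructions carry over to partial profiles in the sense of Nyarko (2023). There each pair shows only $S$ attributes, and the regression functions of the others are set to zero.

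\begin{corollary}\label{cor:partial}
Let $v\ge3$, $t\ge2$ and $2t\le S\le K$. The uniform design on the partial profiles of strength $S$ and depth $d$, $1\le d\le S$, has the same information per pair as an exact design with at most $K^Cv^{3t-1}$ pairs.
\end{corollary}
\begin{proof}
As in the proof of Theorem~\ref{thm:main}(b), the design $\bar\xi_d$ on $S$ attributes has a realization of size at most $S^Cv^{3t-1}$. Place a copy on each block of a $t$-design from (K) with block size $S$. In each copy, effects of different sets of attributes are orthogonal. Every set of at most $t$ attributes lies in the same proportion of the blocks as of all $S$-sets. So the information matrices agree.
\end{proof}

\section{Application}

For second-order interactions, Theorem~\ref{thm:main}(c) and Lemma~\ref{lem:half} give a complete answer when the number of levels is large.

\begin{corollary}\label{cor:three}
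There is an absolute constant $C$ with the following property. In the second-order interactions model with full profiles, $K\ge6$ and $v\ge K^C$, a fully efficient design with $N\ge1$ pairs exists if and only if the four numbers
\[
\frac{2N}{v^4},\qquad\frac{2N(K-2)}{Kv^5(v-1)},\qquad\frac{2N(K-2)(K-3)}{K(K-1)v^4(v-1)^2},\qquad\frac{2N(K-3)(K-4)}{K(K-1)v^3(v-1)^3}
\]
are integers.
\end{corollary}

The necessary condition $L\mid2N$ needs no assumption that $v$ is large, and it is already severe for the designs tabulated by Nyarko (2023). Table~\ref{tab} shows some cases in which a single depth is optimal.

\begin{table}[ht]
\centering
\caption{Necessary divisors of the size of a fully efficient design for $t=3$}\label{tab}
\begin{tabular}{cccrrr}\toprule
$K$&$v$&optimal depth $d$&$p$&unordered pairs in $\X_d$&divisor of $N$\\\midrule
5&7&3&2550&18\,151\,560&18\,151\,560\\
6&4&3&693&1\,105\,920&138\,240\\
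6&5&4&1544&30\,000\,000&300\,000\\
7&5&4&2604&350\,000\,000&175\,000\\\bottomrule
\end{tabular}
\end{table}

The last three rows give $L/2$. We do not claim that these sizes are attained for such small $v$.

The first row uses only Lemma~\ref{lem:cells}. For $K=5$ and $d=3$, the events with $|A\cap B|=1$ and $|A\cap B|=3$ show that $6N/(5v^5q)$ and $N/(5v^3q^3)$ are integers. If $v$ is coprime to $30$, then $N$ is a multiple of $5v^5q^3$, the number of all unordered pairs of depth $3$. In this case no proper fraction of $\bar\xi_3$ has the same information per pair.

\section{Discussion}

The number of attributes and the number of levels affect full efficiency in different ways. When $K\ge2t$ and a single depth is optimal, the invariant design can be replaced without loss by one whose size is polynomial in $K$. For fixed $K\ge2t$ and growing $v$, however, the smallest such design has order $v^{3t-1}$ pairs, that is, order $p^{3-1/t}$.

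This cost is arithmetic. By Carath\'eodory's theorem, an optimal approximate design needs at most $p(p+1)/2+1$ pairs if unequal weights are allowed. Moreover, for every $N\ge p$ some exact design has $D$-efficiency at least $1-p/N$ (Wynn, 1972). For six attributes at five levels and $t=3$, about $31\,000$ pairs thus guarantee an efficiency of $95\%$, while an efficiency of $100\%$ is impossible below $300\,000$ pairs.

Some questions remain open. We have not optimized the exponent $C$, and for fixed $v$ and growing $K$ the true order of the smallest design is not determined. For $t\ne3$ we have not decided between $L/2$ and $L$ in Theorem~\ref{thm:main}(c). For partial profiles we obtain only the upper bound of Corollary~\ref{cor:partial}, since Lemma~\ref{lem:cells} requires all attributes to be shown.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
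\item Beck, J. (1981). Balanced two-colorings of finite sets in the square I. \emph{Combinatorica}, 1:327--335.
\item Beck, J. and Fiala, T. (1981). ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3:1--8.
\item van Berkum, E. E. M. (1987). \emph{Optimal Paired Comparison Designs for Factorial Experiments}. CWI Tract 31, Amsterdam.
\item Demirkale, F., Donovan, D. and Street, D. J. (2013). Constructing $D$-optimal symmetric stated preference discrete choice experiments. \emph{Journal of Statistical Planning and Inference}, 143:1380--1391.
\item Gottlieb, D. H. (1966). A certain class of incidence matrices. \emph{Proceedings of the American Mathematical Society}, 17:1233--1237.
\item Gra\ss hoff, U., Gro\ss mann, H., Holling, H. and Schwabe, R. (2003). Optimal paired comparison designs for first-order interactions. \emph{Statistics}, 37:373--386.
\item Gra\ss hoff, U., Gro\ss mann, H., Holling, H. and Schwabe, R. (2004). Optimal designs for main effects in linear paired comparison models. \emph{Journal of Statistical Planning and Inference}, 126:361--376.
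\item Graver, J. E. and Jurkat, W. B. (1973). The module structure of integral designs. \emph{Journal of Combinatorial Theory, Series A}, 15:75--90.
\item Gro\ss mann, H. and Schwabe, R. (2015). Design for discrete choice experiments. In \emph{Handbook of Design and Analysis of Experiments}, 787--831. Chapman and Hall/CRC, Boca Raton.
\item Gro\ss mann, H., Schwabe, R. and Gilmour, S. G. (2012). Designs for first-order interactions in paired comparison experiments with two-level factors. \emph{Journal of Statistical Planning and Inference}, 142:2395--2401.
\item Keevash, P. (2014). The existence of designs. arXiv:1401.3665.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366.
\item Kuperberg, G., Lovett, S. and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. \emph{Geometric and Functional Analysis}, 27:919--972. arXiv:1302.4295.
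\item Nyarko, E. (2019). Optimal designs for third-order interactions in paired comparison experiments. arXiv:1912.01578.
\item Nyarko, E. (2023). On the design of paired comparison experiments with application. \emph{Research in Mathematics}, 10:2180873. arXiv:1908.06090.
\item Nyarko, E. and Doku-Amponsah, K. (2022). Approximate and exact optimal designs for paired comparison experiments. \emph{Calcutta Statistical Association Bulletin}, 74:42--58.
\item Nyarko, E. and Schwabe, R. (2019). Optimal designs for second-order interactions in paired comparison experiments with binary attributes. \emph{Journal of Statistical Theory and Practice}, 13. arXiv:1811.10973.
\item Street, D. J. and Burgess, L. (2004). Optimal and near-optimal pairs for the estimation of effects in 2-level choice experiments. \emph{Journal of Statistical Planning and Inference}, 118:185--199.
\item Wilson, R. M. (1973). The necessary conditions for $t$-designs are sufficient for something. \emph{Utilitas Mathematica}, 4:207--215.
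\item Wynn, H. P. (1972). Results in the theory and construction of $D$-optimum experimental designs. \emph{Journal of the Royal Statistical Society, Series B}, 34:133--147.
\end{list}

\end{document}
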